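# The Fermat rule for variable ordering structures: a characterization of the admissible cones and moduli of continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when nondominated solutions of set-valued optimization problems satisfy the Fermat rule with a nonzero multiplier from the dual of the ordering cone. Let $K$ be a nontrivial closed convex pointed cone in a separable or reflexive Banach space, and let $\omega$ be a concave modulus of continuity. Consider all objective maps with closed graph and all $\omega$-continuous ordering maps whose values are closed convex cones and whose value at the solution is $K$. The rule holds for all of them if and only if $K$ has nonempty interior in a closed subspace of finite codimension $m$ and, in addition, $\omega$ is Lipschitz, or $m\le 1$, or $K$ is a ray. In $\mathbb R^n$, continuity of the ordering map is therefore always sufficient exactly when $n\le 3$. We also obtain a Lagrange multiplier rule under a constraint qualification. For Bishop-Phelps cones, we replace the Lipschitz hypothesis in the Fermat rule of Eichfelder and Ha by continuity at one point.

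**Key Words:** Set optimization, variable ordering structure, nondominated solution, Fermat rule, Lagrange multiplier rule, Bishop-Phelps cone.

**Mathematics subject classifications (MSC 2020):** 90C29, 90C46, 90C48, 49J53.

## 1 Introduction

Since the work of Yu [21] in 1974, preferences which change with the outcome have been modeled by a map $\mathcal D$ assigning a cone to each point of the image space $Y$. A point $\bar y$ is dominated by $y\ne\bar y$ if $\bar y-y\in\mathcal D(y)$. The cone used in this comparison belongs to the competitor $y$. It is therefore not clear whether a nondominated solution $(\bar x,\bar y)$ of a problem with objective $F\colon X\to 2^Y$ obeys the same first-order condition as in Pareto optimization, namely

$$0\in D^*F(\bar x,\bar y)(y^*)\quad\text{for some } y^*\in K^*\setminus\{0\},\qquad K:=\mathcal D(\bar y). \tag{FR}$$

Here $D^*F$ is a coderivative and $K^*$ is the dual cone. For constant $\mathcal D$, rules of this type are known under compactness conditions on $K^*$, see Zheng and Ng [22] and Bao and Mordukhovich [2].

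Eichfelder and Ha [10] treated ordering maps given by the Bishop-Phelps cones $\mathcal D(y)=\{u\mid \|u\|\le \ell(y)(u)\}$. For Lipschitz $\ell\colon Y\to Y^*$, their Theorem 4.3 provides a multiplier in $\ell(\bar y)+B_{Y^*}$. This is equivalent to (FR) if $\|\ell(\bar y)\|>1$, in which case $K$ has interior points. Otherwise it is satisfied by $y^*=0$.

General ordering maps were studied by Bao and Mordukhovich [3] and by Durea, Strugariu and Tammer [9]. Their conditions use a cone common to the ordering cones and a coderivative of the ordering map. Bao, Huerga, Jiménez and Novo [1] and You and Li [20] also consider ordering sets with trivial intersection. Durea, Günther, Strugariu and Tammer [8] deal with approximate solutions. These works give hypotheses under which some multiplier rule holds. To our knowledge, the exact range of validity of (FR) has not been determined.

We determine it in terms of the cone $K$ and the modulus of continuity of $\mathcal D$. For a nontrivial closed convex pointed cone $K$ and arbitrary objectives with closed graph, the answer is as follows (Theorems 4.1 and 5.5; the codimension of a cone is explained in Definition 2.1).

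| Cone $K=\mathcal D(\bar y)$ | Validity of (FR) |
|---|---|
| $\operatorname{codim}K\le1$, or $K$ a ray in a finite-dimensional space | holds for every continuous $\mathcal D$ |
| $2\le\operatorname{codim}K<\infty$ and $\dim K\ge2$ | holds for Lipschitz $\mathcal D$, and can fail for each non-Lipschitz modulus |
| $\operatorname{codim}K=\infty$, with $Y$ separable or reflexive | can fail for constant $\mathcal D$ |

The positive statements need no common cone, no derivative of $\mathcal D$, and no qualification condition linking $F$ and $\mathcal D$. For cones with interior points and for Lipschitz maps, the proofs use standard variational arguments. The main new points are the rule for merely continuous maps with nonsolid values and the proof that the list of positive cases is complete.

The closest predecessor of our main counterexample is due to Bressan [6]. He found two closed sets in $\mathbb R^4$ which meet at one point only, although a Clarke tangent cone to one is strongly transversal to a Boltyanskii cone to the other. Sussmann [19] applied this to the maximum principle. Our example rests on the same phenomenon. We give an explicit construction that works for every cone in the second row of the table and for every non-Lipschitz modulus.

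Section 2 collects facts on cones and coderivatives. Section 3 introduces the ordering structures and describes the points which dominate $\bar y$. The Fermat rule and the Lagrange multiplier rule are proved in Section 4. Section 5 contains the counterexamples and the characterization, and Section 6 concludes.

## 2 Auxiliary: ordering cones and differentiability concepts

Throughout, $X$, $Y$ and $Z$ are real Banach spaces, products carry the sum norm, and $B_Y$ is the closed unit ball of $Y$.

### 2.1 Cones of finite codimension

For a closed convex cone $K\subset Y$ put $K^*:=\{y^*\in Y^*\mid y^*\ge0\text{ on }K\}$ and $\dim K:=\dim(K-K)$.

**Definition 2.1.** *If $L:=K-K$ is closed and $K$ has nonempty interior relative to $L$, we put $\operatorname{codim}K:=\dim Y/L$. Otherwise we put $\operatorname{codim}K:=\infty$.*

In $\mathbb R^n$ one has $\operatorname{codim}K=n-\dim K$. The next lemma is a form of the characterization of compactly epi-Lipschitzian convex sets in [5]. We include a proof.

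**Lemma 2.2.** *If $Y$ is separable or reflexive and $\operatorname{codim}K=\infty$, then $K^*$ contains a weak\* null sequence of unit vectors.*

*Proof.* In both classes of spaces, each point in the weak\* closure of a bounded subset of $Y^*$ is the limit of a sequence from that subset. This follows from metrizability in the separable case and from the Eberlein-Šmulian theorem in the reflexive case. So if the assertion fails, there is a symmetric polytope $\Pi\subset Y$ with $\|u^*\|\le\max_\Pi u^*$ for all $u^*\in K^*$. As $K+\Pi$ is closed and convex, separation gives $B_Y\subset K+\Pi$.

Write $\operatorname{span}\Pi=L_0\oplus E$ with $L_0=L\cap\operatorname{span}\Pi$. Then $Y=L\oplus E$, and each $y\in B_Y$ has the form $c+l+e$ with $c\in K$ and with $l$, $e$ in fixed bounded subsets of $L_0$, $E$. Thus the projection onto $E$ along $L$ is bounded, and $L$ is closed.

Since $L_0$ is a finite-dimensional subspace of $K-K$, some $k_0\in K$ satisfies $k_0+l\in K$ for all $l$ in the bounded set just mentioned. For $y\in B_L$ we have $e=0$. Hence $k_0+B_L\subset K$ and $\operatorname{codim}K<\infty$, a contradiction. $\square$

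### 2.2 Normal cones and coderivatives

As in [10], $N$ and $\partial$ denote the normal cone and the subdifferential in the sense of Clarke [7], Ioffe [13] or Mordukhovich [17]. In the last case all spaces are assumed to be Asplund. The coderivative of a map $F\colon X\to2^Y$ with closed graph is

$$D^*F(x,y)(y^*)=\{x^*\mid (x^*,-y^*)\in N((x,y);\operatorname{gr}F)\}.$$

We use the following facts, in which $\Omega$ is a closed set.

* **(N1)** One has $\lambda\,\partial d(z,\Omega)\subset N(z;\Omega)$ for $z\in\Omega$ and $\lambda>0$. For convex sets and continuous convex functions, $N$ and $\partial$ are those of convex analysis. Normal cones to a cylinder $\Omega\times Z$ have the form $N(z;\Omega)\times\{0\}$.
* **(N2)** For locally Lipschitz functions, the subdifferentials of Clarke and Ioffe contain $0$ at local minimizers, satisfy $\partial(f+g)\subset\partial f+\partial g$, and have norm $\times$ weak\* closed graphs [7, 13].
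* **(N3)** If a finite sum of locally Lipschitz functions on an Asplund space has a local minimum at $z$, then the summands have Fréchet subgradients, at points arbitrarily near $z$, whose sum is arbitrarily small. Weak\* sequential limits of Fréchet subgradients of a locally Lipschitz function, taken at points tending to $z$, are Mordukhovich subgradients at $z$ [17, Theorems 2.33 and 2.34].
* **(N4)** Each of the three normal cones is contained in the polar of the Clarke tangent cone $T_C(z;\Omega)$. A vector $h$ belongs to $T_C(z;\Omega)$ if and only if, whenever $z_j\to z$ in $\Omega$ and $t_j\downarrow0$, there are $h_j\to h$ with $z_j+t_jh_j\in\Omega$ for large $j$ [7, 17].

We also need two classical theorems.

* **Ekeland's principle [11].** Let $g\ge0$ be continuous on a closed set $\Omega$, let $\bar z\in\Omega$ and $\varepsilon>0$. Then some $z_\varepsilon\in\Omega$ with $\varepsilon\|z_\varepsilon-\bar z\|\le g(\bar z)$ minimizes $g+\varepsilon\|\cdot-z_\varepsilon\|$ on $\Omega$.
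* **Michael's theorem [15].** A lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection through any given point of its graph.

All our multipliers come from the next lemma. Let $\Omega_1,\dots,\Omega_s\subset X\times Y$ be closed, let $\bar z\in\Omega:=\bigcap_i\Omega_i$, and assume that for some $c>0$

$$d(z,\Omega)\le c\sum_i d(z,\Omega_i)\quad\text{for all } z \text{ near }\bar z. \tag{1}$$

This is trivially true for $s=1$. Put

$$M:=\Big\{y^*\in Y^*\ \Big|\ (0,-y^*)\in\sum_iN(\bar z;\Omega_i)\Big\}. \tag{2}$$

**Lemma 2.3.** *Let $z_j=(x_j,y_j)\to\bar z$ in $\Omega$ and $\varepsilon_j\downarrow0$. Let $\psi_j\colon Y\to\mathbb R$ be continuous convex functions such that $z_j$ is a local minimizer of*

$$z=(x,y)\mapsto\psi_j(y)+\varepsilon_j\|z-z_j\|$$

*on $\Omega$. Suppose that all subgradients of $\psi_j$ at points near $y_j$ lie in a set $\Gamma_j$, and that $\bigcup_j\Gamma_j$ is bounded. Then some sequence $y_j^*\in\Gamma_j$ has a weak\* cluster point in $M$.*

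*Proof.* The function $\psi_j$ is Lipschitz near $y_j$ with a constant independent of $j$. By exact penalization [7, Proposition 2.4.3] and (1), there is $\lambda>0$ such that, for all large $j$, the point $z_j$ is an unconstrained local minimizer of

$$\psi_j(y)+\varepsilon_j\|z-z_j\|+\lambda\sum_id(z,\Omega_i).$$

By (N2) or (N3) we find $y_j^*\in\Gamma_j$ and subgradients $z^*_{ij}$ of $d(\cdot,\Omega_i)$, at points tending to $\bar z$, such that $\|(0,y_j^*)+\lambda\sum_iz_{ij}^*\|\to0$. In the Mordukhovich case these are Fréchet subgradients.

All these functionals are bounded. Pass to a weak\* convergent subnet, or in the Mordukhovich case to a subsequence, which is possible in the dual of an Asplund space. The limit of $z^*_{ij}$ lies in $\partial d(\bar z,\Omega_i)$, and (N1) gives the assertion. $\square$

## 3 Variable ordering structures and dominating points

### 3.1 Definitions

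An *ordering map* is a map $\mathcal D\colon Y\to2^Y$ whose values are closed convex cones. We consider the problem

$$\text{Minimize } F(x)\ \text{ subject to } x\in X. \tag{UVP}$$

**Definition 3.1.** *A point $(\bar x,\bar y)\in\operatorname{gr}F$ is a* local nondominated solution *of (UVP) if it has a neighborhood containing no $(x,y)\in\operatorname{gr}F$ with $y\ne\bar y$ and $\bar y-y\in\mathcal D(y)$. With $\operatorname{int}\mathcal D(y)$ in place of $\mathcal D(y)$, it is a* local weakly nondominated solution. *The word "local" is omitted if the neighborhood is $X\times Y$.*

For closed convex cones $C,C'$ put $\operatorname{ex}(C,C'):=\sup\{d(c,C')\mid c\in C\cap B_Y\}$. Only points of norm at most $2\|v\|$ matter in computing $d(v,C)$, so

$$d(v,C')\le d(v,C)+2\|v\|\operatorname{ex}(C,C')\quad\text{for all }v\in Y. \tag{3}$$

A *modulus* is a continuous, concave, nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. The quotient $\omega(t)/t$ is nonincreasing, and $\omega$ is Lipschitz if and only if this quotient is bounded.

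**Definition 3.2.** *The map $\mathcal D$ is* $\omega$-continuous *if $\operatorname{ex}(\mathcal D(y),\mathcal D(y'))\le\omega(\|y-y'\|)$ for all $y,y'$. It is* Lipschitz near $\bar y$ *if this holds near $\bar y$ with a linear $\omega$. It is* continuous *if, for each $y$, both $\operatorname{ex}(\mathcal D(y),\mathcal D(y'))$ and $\operatorname{ex}(\mathcal D(y'),\mathcal D(y))$ tend to $0$ as $y'\to y$.*

Two conditions weaker than continuity will be used.

* **(L0)** $\operatorname{ex}(\mathcal D(\bar y),\mathcal D(y))\to0$ as $y\to\bar y$.
* **(L1)** Condition (L0) holds and $\mathcal D$ is lower semicontinuous near $\bar y$. That is, for $y$ near $\bar y$ and $c\in\mathcal D(y)$, one has $d(c,\mathcal D(y'))\to0$ as $y'\to y$.

### 3.2 A scalarizing functional and the slices of the ordering cones

Let $\bar y=0$, and let $K=\mathcal D(0)\neq\{0\}$ be pointed and of finite codimension. Write $Y=L\oplus E$ with $L=K-K$, and let $P$ and $Q$ be the projections onto $L$ and $E$. Fix $k\in L$ with $k+B_L\subset K$ and define

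$$\Lambda:=\{u^*\in K^*\mid u^*(k)=1,\ u^*|_E=0\},\qquad \Delta(y):=\max_{u^*\in\Lambda}u^*(y).$$

Thus $\Delta$ is the Gerstewitz functional [12] of the cone $K+E$. Every $u^*\in K^*$ satisfies $\|u^*|_L\|\le u^*(k)$. Hence $\Lambda$ is convex and weak\* compact, and it is nonempty because $-k\notin K$. Using separation in $L$ for the last property, we have

$$\partial\Delta(y)\subset\Lambda,\qquad|\Delta(y)-\Delta(y')|\le\|P(y-y')\|,\qquad \Delta(y)\le0\iff-Py\in K.$$

Consider the closed convex slices

$$I(y):=\{e\in E\mid -Py-e\in\mathcal D(y)\}.$$

A point $y\ne0$ dominates $0$ if and only if $Qy\in I(y)$.

**Lemma 3.3.** *Assume (L0) and let $\varepsilon\in(0,1)$. There is $r>0$ such that the open set*

$$W:=\{y\mid \Delta(y)+\varepsilon\|y\|<0,\ \|y\|<r\}$$

*has the following properties.*

*(i) If $y\in W$, $l\in L$ and $\|l+Py\|\le\varepsilon\|y\|/2$, then $l-e\in\mathcal D(y)$ for some $e\in E$ with $\|e\|\le\varepsilon\|y\|/2$. In particular, $I(y)$ contains a point of norm at most $\varepsilon\|y\|/2$.*

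*(ii) If (L1) holds, then $I$ is lower semicontinuous on $W$.*

*Proof.* (i) Choose $r$ such that $(\|P\|+1)^2\operatorname{ex}(K,\mathcal D(y))<\varepsilon/2$ for $\|y\|<r$. Let $y\in W$ and $\rho:=\varepsilon\|y\|>0$. The properties of $\Delta$ give $S:=-Py+\rho B_L\subset K$.

Each $l\in S$ has norm at most $(\|P\|+1)\|y\|$. So there is $c\in\mathcal D(y)$ with $\|c-l\|\le\rho/(2\|P\|+2)$, and then $\|Qc\|\le\rho/2$ and $\|Pc-l\|\le\rho/2$. Therefore

$$-Py+\rho B_L\subset C+\tfrac\rho2B_L,\qquad C:=L\cap\big(\mathcal D(y)+\tfrac\rho2B_E\big).$$

The convex set $C$ is closed because $B_E$ is compact. Comparing support functions in $L$ yields $-Py+\frac\rho2B_L\subset C$.

(ii) Decrease $r$ so that $\mathcal D$ is lower semicontinuous on $W$. Let $y_j\to y$ in $W$ and $e\in I(y)$. Choose $c_j\in\mathcal D(y_j)$ with $c_j\to-Py-e$, and put

$$l_j:=-Py_j-Pc_j\to0,\qquad\theta_j:=\frac{2\|l_j\|}{\varepsilon\|y_j\|}+\frac1j\to0.$$

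By (i) there is a bounded sequence $b_j\in\mathcal D(y_j)$ with $Pb_j=-Py_j+l_j/\theta_j$. The points $c_j':=(c_j+\theta_jb_j)/(1+\theta_j)\in\mathcal D(y_j)$ satisfy $Pc_j'=-Py_j$. Hence $-Qc'_j\in I(y_j)$, and $-Qc_j'\to e$. $\square$

## 4 Optimality conditions for nondominated solutions

### 4.1 Fermat rule for the unconstrained problem

**Theorem 4.1.** *Let $F$ have a closed graph and let $(\bar x,\bar y)$ be a local nondominated solution of (UVP). Let $K=\mathcal D(\bar y)\ne\{0\}$ be pointed and of finite codimension. Then (FR) holds in each of the following cases:*

*(a) $\operatorname{codim}K=0$ and (L0) holds;*

*(b) $\operatorname{codim}K=1$ and (L1) holds;*

*(c) $\dim K=1$ and (L1) holds;*

*(d) $\mathcal D$ is Lipschitz near $\bar y$;*

*(e) $\operatorname{gr}F$ is convex and (L1) holds.*

*In case (a) it suffices that $(\bar x,\bar y)$ is a local weakly nondominated solution.*

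*Proof.* Translate so that $\bar y=0$, and use the notation of Section 3.2. Put $\Omega=\operatorname{gr}F$ and $\bar z=(\bar x,0)$. For later use we allow any representation $\Omega=\bigcap_i\Omega_i$ satisfying (1), and we show that the set $M$ in (2) meets $K^*\setminus\{0\}$. The theorem is the case $s=1$.

Let $U$ be a closed ball about $\bar z$ as in Definition 3.1; it may be shrunk when necessary. Let $A$ be the projection of $\Omega\cap U$ to $Y$. Lemma 2.3 will be applied along a sequence $\varepsilon\downarrow0$.

(a) Here $E=\{0\}$, and Lemma 3.3(i) gives $-y\in\operatorname{int}\mathcal D(y)$ for $y\in W$. Thus $A\cap W=\emptyset$. So for every $\varepsilon\in(0,1)$, the point $\bar z$ is a local minimizer of $\Delta(y)+\varepsilon\|z-\bar z\|$ on $\Omega$. Lemma 2.3 gives $M\cap\Lambda\ne\emptyset$.

(b) Identify $E$ isometrically with $\mathbb R$, so that $Q$ becomes a nonzero functional $h$ with $\pm h\in K^*$. Fix $\varepsilon$, take $r$ and $W$ from Lemma 3.3, and let $U$ have radius $r'<\min\{r,\varepsilon\}$.

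For $y\in A\cap W$, the nonempty interval $I(y)$ does not contain $h(y)$. Put $\sigma(y)=1$ if $h(y)$ lies to its right, and $\sigma(y)=-1$ otherwise. This sign is locally constant on $A\cap W$. Indeed, if $\sigma(y)=1$, lower semicontinuity shows that $I(y')$ contains a point less than $h(y')$ for $y'\in A\cap W$ near $y$, and this forces $\sigma(y')=1$. The other sign is symmetric.

For $y\in A\setminus W$, put $\sigma(y)=1$ if $h(y)\ge0$, and $\sigma(y)=-1$ otherwise. Lemma 3.3(i) implies

$$\sigma(y)h(y)\ge-\varepsilon\|y\|/2\quad\text{for all }y\in A. \tag{4}$$

With $t:=\varepsilon r'/2$, define two convex functions on $Y$ and a function on $A$ by

$$\psi_{\pm1}(y):=\max\{\Delta(y)+2\varepsilon\|y\|+t,\ \pm h(y)\}+\varepsilon\|y\|,\qquad g(y):=\psi_{\sigma(y)}(y).$$

Then $g\ge0$ by (4), and $g(0)=t$.

We claim that each $y_0\in A$ has a neighborhood in $A$ on which $g=\psi_{\sigma(y_0)}$. This is clear if $y_0\in W$. If $|h(y_0)|>\varepsilon\|y_0\|/2$, then (4) shows that $\sigma$ is the sign of $h$ near $y_0$, and the claim follows again. In the remaining case,

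$$\Delta(y_0)+2\varepsilon\|y_0\|+t\ge\varepsilon\|y_0\|+t>|h(y_0)|,$$

so $\psi_1=\psi_{-1}$ near $y_0$. This proves the claim. In particular, $g$ is continuous.

Ekeland's principle on $\Omega\cap U$ now gives $z_\varepsilon=(x_\varepsilon,y_\varepsilon)$ with $\|z_\varepsilon-\bar z\|\le r'/2$ which locally minimizes $\psi_{\sigma(y_\varepsilon)}(y)+\varepsilon\|z-z_\varepsilon\|$ on $\Omega$. All subgradients of $\psi_{\pm1}$ lie in $\Gamma+3\varepsilon B_{Y^*}$, where

$$\Gamma:=\{\theta u^*\pm(1-\theta)h\mid u^*\in\Lambda,\ \theta\in[0,1]\}\subset K^*$$

is weak\* compact. An element of $\Gamma$ takes the value $\theta$ at $k$ and equals $\pm h$ if $\theta=0$. So $0\notin\Gamma$, and Lemma 2.3 gives $M\cap\Gamma\ne\emptyset$.

(c) Now $Y$ is finite-dimensional, $K=\mathbb R_+k$, and $\Lambda=\{\phi\}$ with $Py=\phi(y)k$. By (a) we may assume $E\ne\{0\}$.

Michael's theorem gives a continuous selection $\kappa$ of $\mathcal D$ near $0$ with $\kappa(0)=k$. For small $t>0$, the map $-t\kappa$ sends $2t\|k\|B_Y$ into itself. By Brouwer's theorem it has a fixed point $v_t$. Then $-v_t\in\mathcal D(v_t)$, and $v_t/t\to-k$ as $t\downarrow0$. Hence $v_t\notin A$ for small $t$.

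Given $\varepsilon$, choose such a point $v=v_t$ with $\|Qv\|\le-\varepsilon\phi(v)$ and $-\phi(v)\le\varepsilon^2$. Put

$$\chi(y):=\|Q(y-v)\|-\varepsilon\phi(y-v).$$

The closed set $\{(x,y)\in\Omega\cap U\mid\chi(y)\le0\}$ contains $\bar z$, and $\phi(y-v)\ge0$ on it. Apply Ekeland's principle to $\phi(y-v)$ on this set. We obtain $z_\varepsilon$ with $\|z_\varepsilon-\bar z\|\le\varepsilon$. For small $\varepsilon$, this point locally minimizes $\psi(y)+\varepsilon\|z-z_\varepsilon\|$ on $\Omega$, where

$$\psi(y):=\max\{\phi(y-y_\varepsilon),\chi(y)\}.$$

If $\chi(y_\varepsilon)<0$, then $\partial\psi=\{\phi\}$ near $y_\varepsilon$. If $\chi(y_\varepsilon)=0$, then $Q(y_\varepsilon-v)\ne0$, since otherwise $y_\varepsilon=v\notin A$. In that case the subgradients of $\|Q(\cdot-v)\|$ near $y_\varepsilon$ vanish at $k$ and have norm between $1$ and $\|Q\|$.

In both cases the subgradients of $\psi$ near $y_\varepsilon$ lie within distance $\varepsilon\|\phi\|$ of the compact set

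$$\{\theta\phi+(1-\theta)v^*\mid\theta\in[0,1],\ v^*(k)=0,\ 1\le\|v^*\|\le\|Q\|\}\subset K^*\setminus\{0\}.$$

By Lemma 2.3, $M$ meets this set.

(d) Shrink $U$ so that $\mathcal D$ has a Lipschitz constant $\lambda$ on the projection of $U$ to $Y$. Fix $\phi\in\Lambda$ and put

$$g(y):=d(-y,\mathcal D(y))+\max\{\phi(y)+\varepsilon^2,0\}.$$

This function is continuous on $A$ by (3), and $g(0)=\varepsilon^2$. It is positive on $A$, because a zero of $g$ dominates $0$. Ekeland's principle on $\Omega\cap U$ gives $z_\varepsilon$ with $\|z_\varepsilon-\bar z\|\le\varepsilon$. Freeze the cone at $y_\varepsilon$ and consider the convex function

$$\psi(y):=d(-y,\mathcal D(y_\varepsilon))+\max\{\phi(y)+\varepsilon^2,0\}.$$

By (3), $g(y)\le\psi(y)+2\lambda\|y\|\|y-y_\varepsilon\|$ on $A$, with equality at $y_\varepsilon$. So for small $\varepsilon$, the point $z_\varepsilon$ locally minimizes $\psi(y)+(1+4\lambda)\varepsilon\|z-z_\varepsilon\|$ on $\Omega$.

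Near $y_\varepsilon$, one of the two summands of $\psi$ is positive. The subgradients there consequently have the form

$$u^*+\theta\phi,\qquad u^*\in\mathcal D(y_\varepsilon)^*,\quad\theta\ge0,\quad\max\{\|u^*\|,\theta\}=1. \tag{5}$$

Such a functional $u^*$ satisfies $u^*(c)\ge-\lambda\varepsilon\|c\|$ for $c\in K$. Applying this to $k+B_L$ gives

$$\|u^*\|\le\|P\|\big(u^*(k)+\lambda\varepsilon(\|k\|+1)\big)+\|u^*\circ Q\|. \tag{6}$$

By Lemma 2.3, a net of pairs $(u^*,\theta)$ as in (5), with $\varepsilon\to0$, converges weak\* to a pair $(\bar u^*,\bar\theta)$ with $y^*:=\bar u^*+\bar\theta\phi\in M$. We have $\bar u^*\in K^*$, and so $y^*\in K^*$.

If $y^*=0$, evaluation at $k$ gives $\bar\theta=0$, and hence $\bar u^*=0$. As $Q$ has finite rank, (6) then gives $\|u^*\|\to0$ along the net. This contradicts (5).

(e) The set $C:=\{(Qy,\tau)\mid y\in A,\ \tau\ge\Delta(y)\}\subset E\times\mathbb R$ is convex and contains $0$. We first show that $0\notin\operatorname{int}C$.

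Otherwise there are $\tau<0$ and a simplex $\Sigma\subset E$ with $0\in\operatorname{int}\Sigma$ such that $\Sigma\times\{\tau\}\subset C$. Lifting the vertices gives an affine map $\gamma\colon\Sigma\to A$ with $Q\gamma(e)=e$ and $\Delta(\gamma(e))\le\tau$. Choose $\varepsilon\in(0,1)$ so small that

$$\varepsilon\|\gamma(e)\|<-\tau\quad\text{and}\quad\varepsilon\|\gamma(e)\|B_E\subset\operatorname{int}\Sigma\qquad\text{for all }e\in\Sigma.$$

For small $t>0$ we then have $t\gamma(\Sigma)\subset A\cap W$. By Lemma 3.3, the map

$$e\mapsto\operatorname{cl}\big(t^{-1}I(t\gamma(e))\cap\operatorname{int}\Sigma\big)$$

is lower semicontinuous on $\Sigma$ with nonempty closed convex values in $\Sigma$. The theorems of Michael and Brouwer give $e$ with $te\in I(t\gamma(e))$. Thus $t\gamma(e)\in A$ dominates $0$, a contradiction.

So $C$ has a supporting hyperplane at $0$. That is, there is a nonzero pair $(e^*,\theta)\in E^*\times\mathbb R_+$ with $e^*(Qy)+\theta\Delta(y)\ge0$ on $A$. By Lemma 2.3, $M$ meets $e^*\circ Q+\theta\Lambda\subset K^*\setminus\{0\}$. $\square$

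We next recover [10, Theorem 4.3] under weaker assumptions. There, $\ell$ is Lipschitz on $Y$, and it is also linear in the sufficiency statement.

**Corollary 4.2.** *Let $\mathcal D(y)=\{u\mid\|u\|\le\ell(y)(u)\}$, where $\ell\colon Y\to Y^*$ is continuous at $\bar y$. Let $F$ have a closed graph containing $(\bar x,\bar y)$.*

*(i) If $(\bar x,\bar y)$ is a local weakly nondominated solution, then*

$$0\in D^*F(\bar x,\bar y)(y^*)\quad\text{for some }y^*\in\ell(\bar y)+B_{Y^*}. \tag{7}$$

*(ii) If $\operatorname{gr}F$ is convex, $\ell$ is monotone and $\|\ell(y)\|>1$ on $F(X)$, then (7) implies that $(\bar x,\bar y)$ is a weakly nondominated solution.*

*Proof.* (i) If $\|\ell(\bar y)\|\le1$, take $y^*=0$. Otherwise choose $k_0$ with $\ell(\bar y)(k_0)-\|k_0\|=1$. Then $k_0$ is an interior point of the pointed cone $K$.

Put $\eta=\|\ell(y)-\ell(\bar y)\|$. If $\eta\|k_0\|\le1/2$ and $c\in K\cap B_Y$, then

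$$\ell(y)(c+2\eta k_0)-\|c+2\eta k_0\|\ge-\eta+2\eta(1-\eta\|k_0\|)\ge0.$$

So (L0) holds and Theorem 4.1(a) applies. The set $\ell(\bar y)+B_{Y^*}$ is convex, weak\* compact and does not contain $0$. It thus generates a weak\* closed cone, which is $K^*$ by the bipolar theorem. Rescaling the multiplier gives (7).

(ii) We use Minty's monotonicity argument [16]. By convexity, (7) gives $y^*(\bar y-y)\le0$ on $F(X)$. For $y\in F(X)$ one has $\operatorname{int}\mathcal D(y)=\{u\mid\|u\|<\ell(y)(u)\}$ by [10, Proposition 2.3]. If this set contained $\bar y-y$, we would obtain

$$y^*(\bar y-y)\ge\ell(\bar y)(\bar y-y)-\|\bar y-y\|\ge\ell(y)(\bar y-y)-\|\bar y-y\|>0,$$

a contradiction. $\square$

### 4.2 Lagrange multiplier rule for the constrained problem

For $G\colon X\to2^Z$ and $\mathcal C\subset Z$, consider

$$\text{Minimize }F(x)\ \text{ subject to } G(x)\cap\mathcal C\ne\emptyset. \tag{CVP}$$

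Solutions are defined as in Definition 3.1, with $x$ restricted to the feasible set. Let $\bar\zeta\in G(\bar x)\cap\mathcal C$. We use the constraint qualification of [10, Assumption 4.8].

**Assumption 4.3.** *The sets $\operatorname{gr}F$, $\operatorname{gr}G$ and $\mathcal C$ are closed. The maps $F$ and $G$ are pseudo-Lipschitz around $(\bar x,\bar y)$ and $(\bar x,\bar\zeta)$, respectively. For some $c>0$ and all $(x,\zeta)\in X\times\mathcal C$ near $(\bar x,\bar\zeta)$,*

$$d\big((x,\zeta),(X\times\mathcal C)\cap\operatorname{gr}G\big)\le c\,d(\zeta,G(x)).$$

**Theorem 4.4.** *Let $(\bar x,\bar y)$ be a local nondominated solution of (CVP), and let Assumption 4.3 hold. Let $K=\mathcal D(\bar y)\neq\{0\}$ be pointed and of finite codimension. Assume one of (a)–(e) in Theorem 4.1, where in case (e) also $\operatorname{gr}G$ and $\mathcal C$ are convex. Then there are $y^*\in K^*\setminus\{0\}$ and $\zeta^*\in N(\bar\zeta;\mathcal C)$ with*

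$$0\in D^*F(\bar x,\bar y)(y^*)+D^*G(\bar x,\bar\zeta)(\zeta^*).$$

*Proof.* In $(X\times Z)\times Y$, define $\Omega_1,\Omega_2,\Omega_3$ by the conditions $y\in F(x)$, $\zeta\in G(x)$ and $\zeta\in\mathcal C$, respectively. We verify (1).

Let $(x,\zeta,y)$ be near $(\bar x,\bar\zeta,\bar y)$, and let $\delta$ be the sum of its distances to these three sets. Choose $\zeta'\in\mathcal C$ with $\|\zeta'-\zeta\|\le2\delta$. As $G$ is pseudo-Lipschitz, $d(\zeta',G(x))=O(\delta)$. Assumption 4.3 gives $(x'',\zeta'')\in(X\times\mathcal C)\cap\operatorname{gr}G$ within distance $O(\delta)$ of $(x,\zeta)$. As $F$ is pseudo-Lipschitz, $d(y,F(x''))=O(\delta)$. All constants are uniform near the reference point, so (1) holds.

The proof of Theorem 4.1, with $X\times Z$ in place of $X$, yields $y^*\in K^*\setminus\{0\}$ such that $(0,0,-y^*)$ lies in the sum of the three normal cones. By the cylinder formula in (N1), this is the assertion. $\square$

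## 5 Sharpness of the Fermat rule

Our counterexamples have $X=\mathbb R$, $(\bar x,\bar y)=(0,0)$ and a constant objective $F\equiv A$, where $A\subset Y$ is closed and contains $0$. By (N1) and (N4), for each of the three coderivatives,

$$0\in D^*F(0,0)(y^*)\quad\Longrightarrow\quad y^*\ge0\text{ on }T_C(0;A). \tag{8}$$

### 5.1 Cones of dimension and codimension at least two

We need plane curves of speed at least one whose size can be reduced continuously to zero. They play the role of the corrugations of Nash and Kuiper [18, 14]. We identify the plane with $\mathbb C$ and write partial derivatives as subscripts.

**Lemma 5.1.** *There are a smooth map $H\colon(0,\infty)\times\mathbb R\to\mathbb C$ and a constant $C_0$ such that, with $T:=H_b/|H_b|$,*

$$|H(p,b)|\le C_0p,\qquad1\le|H_b|\le C_0,\qquad|H_p|\le C_0,\qquad|T_p|,|T_b|\le C_0/p.$$

*Proof.* Take a smooth function $\vartheta\colon[\frac12,1]\to[0,1]$ equal to $0$ near $\frac12$ and to $1$ near $1$. For $p\in[\frac12,1]$ put

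$$f(p,s)=\vartheta(p)\cos s+(1-\vartheta(p))\cos2s,\qquad\mu(p)=\tfrac12\big(\vartheta(p)^2+(1-\vartheta(p))^2\big),$$

$$H(p,b)=\int_0^b\big[f(p,s)+i\,(f(p,s)^2-\mu(p))\big]\,ds.$$

The integrand has mean zero, so $H$ is $2\pi$-periodic in $b$. The integrand never vanishes, because $\mu\ge1/4$.

Moreover, $H(1,2b)=2H(\frac12,b)$, and $H$ is independent of $p$ near both endpoints. The rule $H(2p,2b)=2H(p,b)$ therefore extends $H$ smoothly to all $p>0$. Compactness, periodicity and scaling give the bounds, after multiplication of $H$ by a constant. $\square$

**Theorem 5.2.** *Let $K$ be a closed convex pointed cone in a Banach space $Y$ with $\dim K\ge2$ and $2\le\operatorname{codim}K<\infty$. Let $\omega$ be a non-Lipschitz modulus. Then there are an $\omega$-continuous ordering map $\mathcal D$ with $\mathcal D(0)=K$ and a closed bounded set $A$ such that $(0,0)$ is a nondominated solution for $F\equiv A$ and (FR) fails. Each $\mathcal D(y)$ is the image of $K$ under a linear automorphism of $Y$.*

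*Proof.* We make all points with $\alpha(y)>0$ that dominate $0$ lie on a rapidly oscillating surface, where $\alpha$ is a coordinate introduced below. The set $A$ will avoid a thin tube about this surface.

*Step 1: coordinates and scale.* Write $Y=L\oplus E$ with $L=K-K$. Take $k$ in the interior of $K$ relative to $L$, and take $n\in L$ linearly independent of $k$. Choose $\alpha,\beta\in Y^*$ vanishing on $E$ with

$$\alpha(k)=-1,\qquad\beta(n)=1,\qquad\alpha(n)=\beta(k)=0.$$

Since $\dim E\ge2$, there are bounded real-linear maps $V\colon Y\to\mathbb C$ and $J\colon\mathbb C\to E$ with $V|_L=0$ and $VJ=\mathrm{Id}$. We abbreviate $a=\alpha(y)$ and $b=\beta(y)$.

As $\omega(t)/t\to\infty$ for $t\downarrow0$, the function

$$\nu(a):=\max\{t\in(0,1]\mid\omega(t)/t\ge a^{-2}\},\qquad a>0,$$

is well defined, positive and nondecreasing. Put

$$p(a):=\frac12\int_0^ae^{-s}\int_0^se^{-r}\nu(r)\,dr\,ds.$$

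Then $p$ is of class $C^1$ and $0<p\le\nu$. Furthermore,

$$0\le p'(a)\le\min\{a,1\},\qquad p(a)\le\min\{a^2,a/2\},\qquad p(a)/a^2\le\omega(p(a)). \tag{9}$$

*Step 2: the ordering map.* Define $q(y):=H(p(a),b)/a^2$ for $a>0$ and $q(y):=0$ for $a\le0$. Put

$$\mathcal D(y):=\{c+\alpha(c)Jq(y)\mid c\in K\}.$$

Since $\alpha\circ J=0$, the map $c\mapsto c+\alpha(c)Jq(y)$ is an automorphism of $Y$ which preserves $\alpha$. It follows that

$$\operatorname{ex}(\mathcal D(y),\mathcal D(y'))\le\|\alpha\|\|J\|\,|q(y)-q(y')|.$$

For $a>0$, Lemma 5.1 and (9) give

$$|q|\le C_0p(a)/a^2\le C_0\,\omega(p(a)),\qquad|q_a|,|q_b|\le2C_0/a^2. \tag{10}$$

Let $y,y'$ have coordinates $(a,b)$ and $(a',b')$ with $a'\le a$ and $a>0$, and put $t=|a-a'|+|b-b'|$. If $t\ge p(a)$, the first estimate in (10) gives $|q(y)-q(y')|\le2C_0\omega(t)$. If $t<p(a)$, then $a'\ge a/2$, and

$$|q(y)-q(y')|\le\frac{8C_0t}{a^2}\le8C_0t\,\frac{\omega(p(a))}{p(a)}\le8C_0\,\omega(t).$$

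Since $t\le(\|\alpha\|+\|\beta\|)\|y-y'\|$ and $\omega$ is concave, $\mathcal D$ is $C\omega$-continuous with $C$ independent of $\omega$. Carrying out the construction for $\omega/C$ makes it $\omega$-continuous.

*Step 3: the set $A$.* On the half-space $a>0$ define

$$w(y):=\Big(Vy-\frac{H(p(a),b)}a\Big)\overline{T(p(a),b)},\qquad\Phi(y):=|\operatorname{Re}w(y)|+|\operatorname{Im}w(y)|-p(a).$$

The tube $\mathcal O:=\{y\mid a>0,\ \Phi(y)<0\}$ is open. Hence

$$A:=\{y\mid\|y\|^2\le\alpha(y)\}\setminus\mathcal O$$

is closed and bounded, and it contains $0$.

Let $y\in A\setminus\{0\}$, so that $a>0$. Suppose that $-y=c+\alpha(c)Jq(y)$ with $c\in K$. Applying $\alpha$ and $V$ gives $\alpha(c)=-a$ and $Vy=aq(y)$. Thus $w(y)=0$ and $y\in\mathcal O$, which is impossible. So $(0,0)$ is a nondominated solution.

*Step 4: leaving the tube.* In $\mathcal O$ we have $|w|\le p(a)$. The derivative of $w$ in direction $n$ therefore satisfies

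$$\big|\partial_nw+|H_b|/a\big|\le|w||T_b|\le C_0\quad\text{in }\mathcal O. \tag{11}$$

Let $y\in\mathcal O$ with $a\le1/(4C_0)$. Choose $\sigma\in\{-1,1\}$ with $\sigma\operatorname{Re}w(y)=|\operatorname{Re}w(y)|$. Along the ray $y-\sigma sn$, $s\ge0$, the coordinate $a$ is constant. On this ray, the locally Lipschitz function

$$\sigma\operatorname{Re}w+|\operatorname{Im}w|-p(a)$$

is a minorant of $\Phi$ and agrees with $\Phi$ at $s=0$. By (11), its derivative is at least $1/a-2C_0\ge1/(2a)$ almost everywhere, as long as the ray stays in $\mathcal O$. Consequently,

$$y+sn\notin\mathcal O\quad\text{for some $s$ with }|s|\le2\alpha(y)|\Phi(y)|. \tag{12}$$

*Step 5: tangent directions.* We show that every $h$ with $\alpha(h)>0$ and $\beta(h)=0$ lies in $T_C(0;A)$. In $\mathcal O$, Lemma 5.1 and (9) give

$$|\partial_hw|\le|Vh|+C_0\alpha(h)\Big(\frac{p'}a+\frac p{a^2}+p'\Big)\le|Vh|+3C_0\alpha(h).$$

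So $\Phi$ is Lipschitz, with a fixed constant $C_h\ge\alpha(h)$, on all segments in $\mathcal O$ parallel to $h$.

Let $y\in A$, $t>0$ and $y':=y+th$. We claim that $\Phi(y')\ge-C_ht$. For $y=0$ this follows from $\Phi(y')\ge-p(t\alpha(h))$. For $y\ne0$ and $y'\in\mathcal O$, apply the Lipschitz bound starting from the last point of $[y,y']$ outside $\mathcal O$. For $y'\notin\mathcal O$ there is nothing to prove.

Now let $y\to0$ in $A$ and $t\downarrow0$. By (12), or with $s=0$ if $y'\notin\mathcal O$, we find

$$y'':=y+th+sn\notin\mathcal O,\qquad|s|\le2C_h\alpha(y')\,t=o(t).$$

Put $R:=\|h\|+\|n\|$. For small $\|y\|$ and $t$,

$$\|y''\|^2\le\|y\|^2+t\,(2R\|y\|+R^2t)\le\alpha(y)+t\alpha(h)=\alpha(y'').$$

Hence $y''\in A$, and $h\in T_C(0;A)$.

*Step 6: absence of multipliers.* Let $y^*\in K^*$ satisfy $0\in D^*F(0,0)(y^*)$. By (8) and Step 5,

$$y^*(-k+h_0)\ge0\quad\text{for all }h_0\in\ker\alpha\cap\ker\beta.$$

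Thus $y^*$ vanishes on $\ker\alpha\cap\ker\beta$, and $y^*(k)\le0$. Since $k$ is interior to $K$ in $L$, the latter inequality forces $y^*|_L=0$. As $Y=L+(\ker\alpha\cap\ker\beta)$, we obtain $y^*=0$. $\square$

In [10, Remark 4.4], the existence of a nonzero multiplier is discussed and confirmed when $\|\ell(\bar y)\|>1$. The next example shows that without this inequality, the whole cone $K^*$ may contain no nonzero multiplier, even if $\ell$ is Lipschitz and the cones are nontrivial and vary continuously.

**Example 5.3.** Equip $Y=\mathbb R\times\mathbb R\times\mathbb C\cong\mathbb R^4$ with the norm

$$\|(a,b,v)\|=\max\{(a^4+|v|^4)^{1/4},|b|\}.$$

Let $K=\{(a,b,0)\mid|b|\le-a\}$, $k=(-1,0,0)$, $n=(0,1,0)$, and let $\alpha,\beta,V$ be the coordinate maps. Construct $p$, $q$ and $A$ as above from $\omega(t)=\sqrt t$. With $q=q(y)$, put

$$\ell(y)(a',b',v'):=-\frac{a'+|q|^2\operatorname{Re}(\bar qv')}{(1+|q|^4)^{3/4}}.$$

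By the equality case of Hölder's inequality, the Bishop-Phelps cone of $\ell(y)$ is

$$\{(-s,b',-sq)\mid s\ge0,\ |b'|\le s(1+|q|^4)^{1/4}\}.$$

It depends continuously on $y$ and equals $K$ at $0$. If it contains $-y$, then $Vy=aq(y)$. As in Steps 3 and 6, $(0,0)$ is a nondominated solution for $F\equiv A$, and (FR) fails.

To see that $\ell$ is Lipschitz, note that $p(a)\le\min\{a^4,a^2\}\le a^3$, so that $|q|\le C_0a$ for $a>0$. By (10), the continuous map $|q|^2q$ has a bounded derivative on $\{a>0\}$, and it vanishes elsewhere. It is therefore Lipschitz. Finally, $\ell$ is the normalization of $-(1,0,|q|^2q)$ in the dual norm, and this vector has norm at least one.

### 5.2 Cones of infinite codimension

The convex function used next is of the type employed by Borwein and Fabian [4] to distinguish Gâteaux from Fréchet differentiability.

**Proposition 5.4.** *Let $Y$ be separable or reflexive, and let $K$ be a closed convex cone with $\operatorname{codim}K=\infty$. There is a closed set $A$ such that $(0,0)$ is a nondominated solution for $F\equiv A$ and $\mathcal D\equiv K$, and (FR) fails.*

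*Proof.* Take a sequence $(u_n^*)$ from Lemma 2.2, and vectors $e_n$ with $u_n^*(e_n)=1$ and $\|e_n\|\le2$. Put

$$f(y):=\sup_n\big(u_n^*(y)-1/n\big),\qquad A:=\{y\mid f(y)\ge\|y\|^2\}.$$

The function $f$ is Lipschitz, $f(0)=0$, and $f\le0$ on $-K$. So $A$ is closed and $A\cap(-K)=\{0\}$.

Let $h\in Y$, $y_j\to0$ in $A$, and $t_j\downarrow0$. Choose $n_j$ with $u^*_{n_j}(y_j)-1/n_j\ge\|y_j\|^2-t_j^2$. Necessarily $n_j\to\infty$. With $R:=\|h\|+2$ we have

$$\eta_j:=|u^*_{n_j}(h)|+t_j+R^2(\|y_j\|+t_j)\to0.$$

For large $j$, the point $y_j':=y_j+t_j(h+\eta_je_{n_j})$ satisfies

$$f(y_j')\ge\|y_j\|^2+R^2t_j(\|y_j\|+t_j)\ge(\|y_j\|+Rt_j)^2\ge\|y_j'\|^2.$$

Thus $T_C(0;A)=Y$, and (8) leaves only $y^*=0$. $\square$

### 5.3 The characterization

We can now state the main result.

**Theorem 5.5.** *Let $Y$ be a separable or reflexive Banach space, let $K\neq\{0\}$ be a closed convex pointed cone in $Y$, and let $\omega$ be a modulus. For each of the three coderivatives (in Asplund spaces for that of Mordukhovich), the following are equivalent.*

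*(i) The rule (FR) holds at every local nondominated solution $(\bar x,\bar y)$ of every problem (UVP) in which $F$ has a closed graph and $\mathcal D$ is an $\omega$-continuous ordering map with $\mathcal D(\bar y)=K$.*

*(ii) The cone $K$ has finite codimension, and at least one of the following holds: $\omega$ is Lipschitz, $\operatorname{codim}K\le1$, or $\dim K=1$.*

*Proof.* An $\omega$-continuous map satisfies (L1), and it is Lipschitz if $\omega$ is. So (ii) implies (i) by Theorem 4.1(a)–(d).

Suppose that (ii) fails. If $\operatorname{codim}K=\infty$, Proposition 5.4 shows that (i) fails. Otherwise $\omega$ is not Lipschitz, $\dim K\ge2$ and $2\le\operatorname{codim}K<\infty$, and Theorem 5.2 applies. $\square$

**Corollary 5.6.** *Let $Y=\mathbb R^n$. The rule (FR) holds at all local nondominated solutions, for all objectives with closed graph and all continuous ordering maps with nontrivial pointed values, if and only if $n\le3$.*

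*Proof.* For $n\le3$, every such cone has dimension one or codimension at most one, so Theorem 4.1 applies. For $n\ge4$, apply Theorem 5.2 to $K=\mathbb R^2_+\times\{0\}$. $\square$

## 6 Conclusions

In separable or reflexive Banach spaces, we have found all pairs consisting of a nontrivial closed convex pointed cone and a modulus of continuity for which the Fermat rule (FR) holds for every objective with closed graph. For cones with interior points, which give the nontrivial case of [10], a one-sided continuity condition at the solution is enough. Continuity remains sufficient in codimension one and for rays in finite-dimensional spaces.

For every other such cone of finite codimension, Lipschitz continuity is sufficient and no weaker modulus is. This obstruction requires a nonconvex graph, since by Theorem 4.1(e) continuity suffices in every finite codimension when the graph of the objective is convex.
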